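# A sharp weight threshold for the link function test in semiparametric accelerated failure time models

Claude

*Autonomous unpublished manuscript*

## Abstract

The link function test for the semiparametric accelerated failure time (AFT) model cumulates martingale residuals over the covariates. We ask whether it detects every wrong link. We weight the residuals by the $\rho$th power of the proportion at risk, so that $\rho=0$ gives the existing test, $\rho=1/2$ the Tarone–Ware weight and $\rho=1$ the Gehan weight. Suppose that the covariate vector has $K$ support points and the linear model is not saturated. We prove that the test is consistent against every nonlinear regression function, whatever the error and censoring distributions, if and only if $\rho\ge\rho_K$, where
$$\rho_K^{\lfloor (K-1)/2\rfloor}+\rho_K^{\lceil (K-1)/2\rceil}=1,\qquad \rho_\infty=1 .$$
Thus $\rho_3=1/2$, $\rho_4=(\sqrt5-1)/2$, and only the Gehan weight suffices for a continuous covariate. Below the threshold, a fixed wrong link leaves the p-value asymptotically uniform, even with smooth distributions and an arbitrarily low censoring rate. The same threshold determines when the $K$-sample Tarone–Ware test is consistent against all stochastically ordered alternatives.

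## 1 Introduction

The semiparametric AFT model regresses the logarithm of a failure time on covariates and leaves the error distribution unspecified. It is usually fitted by rank methods (Tsiatis 1990), most often with the Gehan weight. This weight gives a monotone estimating function (Fygenson & Ritov 1994, Jin et al. 2003) that is easily smoothed (Brown & Wang 2007).

Most checks of the fitted model descend from the cumulative martingale residuals of Lin et al. (1993) for the Cox model. Novák (2013) adapted the omnibus test to the AFT model, and León & Cai (2012) developed functional form checks from Kaplan–Meier based residuals. Choi et al. (2023) proposed omnibus, link function and functional form tests built from one process in time and covariates. Bae et al. (2025) made the resampling faster. The consistency argument of Choi et al. (2023) concerns the supremum over both time and covariates. Their link function test uses only the terminal residuals and is motivated by analogy with the Cox model.

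Existing results do not say whether this test is consistent. First, a wrong link in the Cox model leaves the hazards ordered, and Lin et al. (1993, Appendix 3) rely on that ordering. A wrong link in the AFT model only shifts the residual distributions, whose hazards may cross. Second, crossing hazards can cancel in a log-rank statistic (see Grendar 2026 for a recent account), but with two groups they cannot do so under a shift. Gill (1980, Section 4.1) showed by integration by parts that the two-sample log-rank test is consistent against stochastic ordering. Increasing weights can destroy this property (Magirr & Burman 2019). A test of linearity, however, needs at least three covariate values. Third, for the $K$-sample tests (Breslow 1970, Tarone & Ware 1977, Andersen et al. 1993), we know of no result that determines which weights retain Gill's property under arbitrary censoring.

We settle both the regression and the $K$-sample questions for weights that are powers $\rho\in[0,1]$ of the proportion at risk. The smallest exponent that guarantees consistency depends only on the number $K$ of covariate values:

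| $K$ | 2 | 3 | 4 | 5 | 6 | $\infty$ |
|---|---|---|---|---|---|---|
| $\rho_K$ | $0$ | $1/2$ | $0.618$ | $0.707$ | $0.755$ | $1$ |

The log-rank, Tarone–Ware and Gehan weights are therefore exactly the thresholds for two, three and infinitely many groups. In particular, for every unsaturated design there is a wrong link that the existing test misses. Using the Gehan weight for checking, as well as for fitting, removes the defect.

Section 2 describes the model and the estimators. Section 3 defines the tests and states the results. Section 4 gives an example that can be checked by hand, and Section 5 concludes. Proofs are in the Appendix.

## 2 Semiparametric AFT model and estimation

We observe $n$ independent copies of $O=(X,\Delta,Z)$, with law $P$. Here $X=\min(T,C)$, $\Delta=I(T\le C)$ and $Z\in\mathbb R^p$. The data follow
$$\log T=g(Z)+\epsilon ,$$
and the AFT model states that $g(Z)=\beta_{00}-Z^\top\beta_0$ almost surely. Let $F$, $S=1-F$ and $\Lambda=-\log S$ refer to $\epsilon$, and let $\bar G(t\mid z)=P(\log C\ge t\mid Z=z)$. We assume the following throughout.

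- **C1.** $Z$ is bounded with nonsingular covariance matrix, $g$ is bounded, $C\in(0,\infty]$, and $\epsilon$ is independent of $(Z,C)$.
- **C2.** $F$ is continuous, $F<1$, and $F$ is strictly increasing on some left half-line.

An *alternative* is such a law for which $g(Z)$ is not almost surely affine in $Z$. Let $K\le\infty$ be the number of support points of $Z$. Alternatives exist only if $K\ge p+2$, which we assume except in Section 3.3.

Write $e=e(\beta)=\log X+Z^\top\beta$. A prime denotes a second, independent observation. For a finite measure $Q$, the Gehan estimator minimizes the convex function
$$G_Q(\beta)=(Q\otimes Q)\big[\Delta\{e'(\beta)-e(\beta)\}^+\big].$$
Its induced smoothed version minimizes $E_V\,G_Q(\beta+n^{-1/2}V)$, where $V$ is standard normal in $\mathbb R^p$. Either version may be used below.

Let $\hat\beta$ be the estimator at the empirical measure $\mathbb P_n$. Let $\hat\beta^\phi$ be the estimator at $\mathbb P_n^\phi=n^{-1}\sum_i\phi_i\delta_{O_i}$. The multipliers $\phi_i$ are i.i.d., positive and independent of the data, with mean one, variance one and a finite third moment. Both estimators converge to a common limit $\beta^*$, whether or not the model holds (Lemma 3).

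## 3 Model-checking procedures

### 3.1 Weighted cumulative sum process

For a bounded function $b$ and $0\le\rho\le1$, define
$$y_Q(t,\beta;b)=Q[b(Z)I\{e(\beta)\ge t\}],\qquad \Psi(b,u,v)=u^\rho(b-v/u),$$
$$\mu_Q^\rho(b,\beta)=Q\big[\Delta\,\Psi\{b(Z),\,y_Q(e,\beta;1),\,y_Q(e,\beta;b)\}\big].$$
We omit the subscript when $Q=P$. With $\pi_z(Z)=I(Z\le z)$, put
$$W_\rho(z)=n^{1/2}\mu^\rho_{\mathbb P_n}(\pi_z,\hat\beta)=n^{-1/2}\sum_{i=1}^n I(Z_i\le z)\int y_{\mathbb P_n}(t,\hat\beta;1)^\rho\,d\widehat M_i(t,\hat\beta),$$
where $\widehat M_i$ is the usual martingale residual process.

The link function statistic is $\sup_z|W_\rho(z)|$. For $\rho=0$ it is the statistic of Choi et al. (2023). The functional form statistic for the $q$th covariate sets the other coordinates of $z$ to $\infty$.

We calibrate by perturbation resampling, in the manner of Jin et al. (2001). Let
$$\widehat W_\rho(z)=n^{1/2}\mu^\rho_{\mathbb P^\phi_n}(\pi_z,\hat\beta^\phi)-W_\rho(z).$$
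The p-value is the probability, given the data, that $\sup|\widehat W_\rho|\ge\sup|W_\rho|$.

**Theorem 1.** *Assume conditions C3 and C4 of the Appendix, and suppose that $\mu^\rho(\pi_z,\beta^*)=0$ for all $z$. Then $W_\rho$ converges weakly to a nondegenerate zero-mean Gaussian process, and the p-value of the link function test is asymptotically uniform.*

Under the AFT model, $\beta^*=\beta_0$ and the drift $\mu^\rho(\pi_z,\beta^*)$ vanishes. Condition C4 is void when $\rho=1$, so the Gehan-weighted test has the nominal level without any truncation of the time axis.

### 3.2 Link function and functional form tests

For $2\le K<\infty$, let $\rho_K$ be the unique root in $[0,1)$ of
$$\rho^{\lfloor (K-1)/2\rfloor}+\rho^{\lceil (K-1)/2\rceil}=1,$$
with $0^0=1$. Let $\rho_\infty=1$. The sequence increases to one, and $\rho_K=2^{-2/(K-1)}$ for odd $K$.

**Theorem 2.** *Consider any alternative. Suppose that $\rho\ge\rho_K$, or that $\Lambda$ is convex. Then $n^{-1/2}\sup_z|W_\rho(z)|$ converges in probability to a positive constant, and the p-value converges to zero.*

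*Suppose instead that $g(z)=\sum_qg_q(z_q)$ with bounded $g_q$, and that $\rho=1$ or $\Lambda$ is convex. Then the same conclusion holds for at least one of the $p$ functional form tests.*

Convexity of $\Lambda$ means a nondecreasing error hazard. It holds for normal, logistic and extreme value errors, so the normal-error simulations of Choi et al. (2023) could not reveal the following failure.

**Theorem 3.** *Fix any covariate distribution satisfying C1, any $0\le\rho<\rho_K$ and any $\eta\in(0,1)$. There is an alternative with this covariate distribution such that:*

1. *$g(z)$ is a function of a single index $z^\top\gamma$;*
2. *$\epsilon$, and $\log C$ given $Z$, have infinitely differentiable densities, and $P(\Delta=0)<\eta$;*
3. *$W_\rho$ converges weakly to a zero-mean Gaussian process, and the p-value is asymptotically uniform.*

*If $K<\infty$ and the probabilities of the given support points may be chosen, then $C$ can also be taken independent of $Z$, with a strictly increasing link.*

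The failure is not one of identifiability, since Theorem 2 shows that the test with $\rho=1$ detects the same alternative. Nor is it caused by our choice of calibration. A tight zero-mean Gaussian process has positive probability of staying in any given band around zero. Hence every test based on $\sup|W_\rho|$ whose critical value stays away from zero has limiting power below one. When $p=1$, Theorem 3 applies equally to the functional form test.

### 3.3 The $K$-sample problem

Let $Z\in\{1,\dots,K\}$ be a group label with positive probabilities, and let censoring be independent within groups. The Tarone–Ware score vector $U$ has coordinates $U_j=n\mu^\rho_{\mathbb P_n}\{I(Z=j),0\}$. Here we drop the regression model and allow any continuous positive survival functions $S_1,\dots,S_K$.

**Corollary 1.** *(i) Let $\rho\ge\rho_K$. Suppose that $S_1\le\dots\le S_K$ after some relabeling, and that these functions are not all equal at some time when every group has positive probability of being at risk. Then $U/n$ converges in probability to a nonzero vector.*

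*(ii) Let $\rho<\rho_K$. For any group probabilities, there are $K$ distinct shifts of one smooth distribution of $\log T$, and smooth censoring distributions, for which $n^{-1/2}U$ is asymptotically normal with mean zero.*

The case $K=2$ is Gill's result. The weight $\rho=1/2$ is consistent against all these alternatives for three groups, but not for four.

## 4 Numerical example

The mechanism is visible in a discrete example with $K=3$. In group $j$, let $\log T=j+\epsilon$. The error has discrete hazard $1/20$ at $0$ and $1/5$ at $3$, and its remaining mass lies beyond follow-up. Censoring occurs at half-integers, and group 2 is no longer observed at log time 5. The following life table for 2000 subjects matches these hazards exactly.

| Log time | At risk | Observed failures | Expected failures |
|---|---|---|---|
| 1 | (800, 980, 220) | (40, 0, 0) | (16, 19.6, 4.4) |
| 2 | (760, 980, 220) | (0, 49, 0) | (19, 24.5, 5.5) |
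| 3 | (760, 120, 220) | (0, 0, 11) | (7.6, 1.2, 2.2) |
| 4 | (30, 111, 39) | (6, 0, 0) | (1, 3.7, 1.3) |
| 6 | (20, 0, 30) | (0, 0, 6) | (2.4, 0, 3.6) |
| Total | | (46, 49, 17) | (46, 49, 17) |

The martingale residuals sum to zero in every group. With $\rho=1$, the weighted sums are $(1.590,\,3.417,\,-5.007)$.

Give the groups the covariate values $(0,\,1,\,1139/1669)$. The regression function is then nonlinear, and $\beta=0$ solves the Gehan equation. At this solution $W_0\equiv0$, however many times the table is replicated, while $\sup|W_1|$ grows like $n^{1/2}$.

## 5 Conclusion

For each covariate distribution we have found the smallest at-risk exponent that makes the link function test consistent against all nonlinear regression functions. The Gehan weight works for every design. The unweighted test is safe when the error hazard is nondecreasing, but has no such guarantee in general.

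Theorem 3 is a worst-case statement. Its error densities are multimodal, and its low censoring rate is obtained by making the departure small relative to the spread of the error. For a continuous covariate, its link is a step function. We have not determined which unimodal error distributions permit inconsistency, nor treated the least-squares estimator in Theorem 3. The results do not compare finite-sample power, and they do not contradict the consistency of the omnibus test.

## Appendix

Theorem 1 uses two further conditions.

- **C3.** $F$ has a bounded continuous density $f$, positive on a left half-line. The derivative of $\bar G(t\mid z)$ in $t$ exists, is continuous in $t$, and is bounded in $(t,z)$.
- **C4.** Either $\rho=1$, or $P\{\Delta=1,\ e(\beta^*)>t_1\}=0<P\{e(\beta^*)>t_1\}$ for some $t_1$.

### A.1 Preliminary lemmas

Let $\mathbf u_1,\dots,\mathbf u_K$ be the unit vectors of $\mathbb R^K$. For $y\in(0,\infty)^K$ and $|y|=\sum_jy_j$, define
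$$L_\rho(y)=|y|^\rho\Big\{\operatorname{diag}(y)-\frac{yy^\top}{|y|}\Big\},$$
$$q_k^\rho(y)=L_\rho(y)\sum_{j>k}\mathbf u_j=|y|^{\rho-1}\sum_{i\le k<j}y_iy_j(\mathbf u_j-\mathbf u_i),\qquad 1\le k<K .$$
These functions are homogeneous of degree $1+\rho$ and extend continuously to $[0,\infty)^K$. The rows and columns of $L_\rho$ sum to zero.

**Lemma 1.** *There is a nonconstant $c\in\mathbb R^K$ for which every $\Gamma_k=c^\top q_k^\rho$ is nondecreasing in each coordinate if and only if $\rho\ge\rho_K$. In that case $c$ can be chosen so that all partial derivatives of all $\Gamma_k$ are positive on $(0,\infty)^K$.*

*Proof.* Differentiation gives
$$|y|^{2-\rho}\partial_l\Gamma_k=\begin{cases}\displaystyle\sum_{j>k}y_j\Big\{|y|(c_j-c_l)-(1-\rho)\sum_{i\le k}y_i(c_j-c_i)\Big\},&l\le k,\\[2ex]\displaystyle\sum_{i\le k}y_i\Big\{|y|(c_l-c_i)-(1-\rho)\sum_{j>k}y_j(c_j-c_i)\Big\},&l>k.\end{cases}\tag{A.1}$$

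Suppose that all $\Gamma_k$ are nondecreasing. Then $\Gamma_k(\mathbf u_k+\mathbf u_{k+1})\ge\Gamma_k(0)=0$, so $c_k\le c_{k+1}$. We may therefore normalize $c_1=0$ and $c_K=1$. Evaluate (A.1) at $l=k$, $y=\mathbf u_1+\varepsilon\mathbf u_{k+1}$, and at $l=k+1$, $y=\mathbf u_K+\varepsilon\mathbf u_k$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives
$$c_{k+1}-c_k\ge(1-\rho)\max(c_{k+1},\,1-c_k),\qquad 1\le k<K.\tag{A.2}$$
Equivalently, $c_k\le\rho c_{k+1}$ and $1-c_{k+1}\le\rho(1-c_k)$. With $k_0=\lfloor(K+1)/2\rfloor$, iteration gives $c_{k_0}\le\rho^{K-k_0}$ and $1-c_{k_0}\le\rho^{k_0-1}$. Adding these inequalities yields $\rho\ge\rho_K$.

Conversely, put
$$c_k=1-\rho_K^{k-1}\quad(k\le k_0),\qquad c_k=\rho_K^{K-k}\quad(k\ge k_0).$$
The two formulas agree at $k_0$, and $c$ increases strictly from $0$ to $1$. For $k<k_0$ we have
$$c_{k+1}-c_k=(1-\rho_K)(1-c_k),\qquad c_k+c_{k+1}\le2c_{k_0}\le1.$$
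For $k\ge k_0$ we have
$$c_{k+1}-c_k=(1-\rho_K)c_{k+1},\qquad c_k+c_{k+1}\ge\rho_K^{K-k_0}+\rho_K^{K-k_0-1}\ge1.$$
Thus (A.2) holds for every $\rho\ge\rho_K$.

For $i,l\le k<j$ it follows that
$$(c_j-c_l)-(1-\rho)(c_j-c_i)=\rho c_j-c_l+(1-\rho)c_i\ge\rho c_{k+1}-c_k\ge0 .$$
Each brace in the first line of (A.1) is therefore at least $(c_j-c_l)\sum_{i>k}y_i>0$. The second line is treated in the same way, using $1-c_{k+1}\le\rho(1-c_k)$. ∎

We next record the integration by parts used by Gill (1980). Let $\Lambda_1\ge\Lambda_2$ be finite continuous cumulative hazards on $\mathbb R$. Let $w\ge0$ be nonincreasing and bounded by a multiple of $e^{-\Lambda_1}$, with $w(\infty)=0$. Both integrals $\int w\,d\Lambda_i$ are finite, and Tonelli's theorem gives
$$\int w\,d(\Lambda_1-\Lambda_2)=\int(\Lambda_1-\Lambda_2)\,d(-w)\ge0.\tag{A.3}$$

Now consider $K$ groups with finite continuous cumulative hazards $\Lambda_j$. Let $y_j(t)$ be the probability of belonging to group $j$ and being at risk at $t$. The values of $\mu^\rho$ at the group indicators form the vector
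$$m^\rho=\sum_j\int L_\rho\{y(t)\}\mathbf u_j\,d\Lambda_j(t).\tag{A.4}$$

**Lemma 2.** *Let $\rho\ge\rho_K$ and $\Lambda_1\ge\dots\ge\Lambda_K$. Suppose that $\Lambda_1(t_0)>\Lambda_K(t_0)$ at some $t_0$ with all $y_j(t_0)>0$. Then $m^\rho\ne0$.*

*Proof.* Take $c$ from Lemma 1, and put $D_k=\Lambda_k-\Lambda_{k+1}$. The function $\Gamma_k\{y(t)\}$ is nonincreasing in $t$. It is bounded by a multiple of $\sum_{i\le k}y_i(t)\le e^{-\Lambda_k(t)}$. Summation by parts and (A.3) give
$$-c^\top m^\rho=\sum_k\int\Gamma_k\{y(t)\}\,dD_k(t)=\sum_k\int D_k\,d\{-\Gamma_k(y)\},$$
and every term is nonnegative.

Choose $k$ with $D_k(t_0)>0$. Let $t_*<t_0$ be the last earlier time at which $D_k=D_k(t_0)/2$. Then $\Lambda_k(t_*)<\Lambda_k(t_0)$, so $y_k(t_*)>y_k(t_0)$. Hence $\Gamma_k\{y(t_*)\}>\Gamma_k\{y(t_0)\}$, and the $k$th term is positive. ∎

Let $\mathcal B$ consist of the $\pi_z$, the constant one and the coordinate functions. Below, $Q$ stands for $\mathbb P_n$ or $\mathbb P_n^\phi$. We use two standard facts about Euclidean classes (Nolan & Pollard 1987, Sherman 1994).

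- Bounded Euclidean classes remain Euclidean under products, Lipschitz maps and integration over one argument. They are Donsker, also after multiplication by $\phi$.
- A degenerate second-order U-process over a Euclidean class with square-integrable envelope is uniformly $O_p(n^{-1})$.

The functions $b(Z)I\{e(\beta)\ge t\}$ and $b(Z')I\{e'(\beta)\ge e(\beta)\}$, with $b\in\mathcal B$, form Euclidean classes. Indeed, their indicators describe the signs of functions in finite-dimensional vector spaces. In particular, $\sup|y_Q-y_P|=O_p(n^{-1/2})$.

**Lemma 3.** *We have $\sup_{b\in\mathcal B,\beta}|\mu^\rho_Q-\mu^\rho|=o_p(1)$. The function $\mu^\rho(b,\beta)$ is continuous in $\beta$, uniformly in $b\in\mathcal B$. The equation $\mu^1(Z,\beta)=0$ has a unique root $\beta^*$, and $\hat\beta$ and $\hat\beta^\phi$ converge to it in probability.*

*Proof.* The arguments of $\Psi$ lie in a cone $|v|\le Au$, where $A$ bounds $\mathcal B$. On bounded parts of this cone, $\Psi$ is bounded and $\Psi\min(1,u/\varepsilon)$ is Lipschitz. Substituting the latter changes $\mu_Q^\rho$ and $\mu^\rho$ by $O(\varepsilon)$, because every finite measure satisfies $Q\{y_Q(e,\beta;1)<\varepsilon\}\le\varepsilon$. The uniform law of large numbers now gives the first claim, for any distribution of the data.

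Since $F$ is continuous,
$$P\{\Delta=1,\ e(\beta)=e'(\beta)\}=0\quad\text{for every }\beta.\tag{A.5}$$
Also $y(e,\beta;1)>0$ almost surely. Dominated convergence gives the continuity claim.

The function $G_Q(\beta)-G_Q(0)$ converges pointwise to a convex function $G$ with gradient $-\mu^1(Z,\beta)$. Smoothing changes it by $O_p(n^{-1/2})$. By C2, given $(Z,Z')$, the variable $\log X'-\log X$ falls in any interval with positive probability on the event $\Delta=\Delta'=1$. Thus $G$ is strictly convex. It is coercive, since $E[\Delta\{(Z'-Z)^\top\theta\}^+]>0$ for $\theta\neq0$. Minimizers of the convex sample functions therefore converge to its unique minimizer. ∎

### A.2 Proof of Theorem 1

We derive an expansion for the exponent $\rho$. It also holds for the exponent $1$. Let $\Psi_{b,\beta}(O)$ denote $\Psi$ at its population arguments, and put
$$k_{b,\beta}(O,O')=\Delta\{\Psi_u+\Psi_v\,b(Z')\}I(e'\ge e),$$
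with the partial derivatives evaluated at the same arguments.

By C4, either $\Psi$ is linear in $(u,v)$, or $u$ is bounded away from zero on $\Delta=1$ for $\beta$ near $\beta^*$. Taylor's formula gives, uniformly in $b$ and such $\beta$,
$$\mu_Q^\rho(b,\beta)=Q[\Delta\Psi_{b,\beta}]+\{Q\otimes(Q-P)\}k_{b,\beta}+O_p(n^{-1}).$$
The term $\{(Q-P)\otimes(Q-P)\}k_{b,\beta}$ is a degenerate U-process in $(\phi_i,O_i)$ plus a diagonal sum. Both are $O_p(n^{-1})$. Hence
$$\mu_Q^\rho(b,\beta)=\mu^\rho(b,\beta)+(Q-P)\zeta_{b,\beta}^\rho+O_p(n^{-1}),$$
$$\zeta^\rho_{b,\beta}(O)=\Delta\Psi_{b,\beta}(O)+\int k_{b,\beta}(O',O)\,dP(O').$$
The functions $\zeta^\rho_{b,\beta}$ form a bounded Euclidean class. By (A.5), they are $L^2$-continuous in $\beta$, uniformly in $b$.

Put $H(t\mid z)=S\{t-g(z)\}\bar G(t\mid z)$. Then
$$y(e,\beta;b)=E\big[b(Z')H\{\log X+(Z-Z')^\top\beta\mid Z'\}\mid O\big].$$
By C3 and dominated convergence, $\mu^\rho(b,\cdot)$ is differentiable at $\beta^*$, uniformly in $b$, with a bounded gradient $\dot\mu^\rho(b)$. Write $\zeta_b^\rho=\zeta^\rho_{b,\beta^*}$. Asymptotic equicontinuity gives, uniformly in $b$ and $\|\beta-\beta^*\|\le n^{-1/4}$,
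$$\mu^\rho_Q(b,\beta)=\mu^\rho(b,\beta^*)+(Q-P)\zeta_b^\rho+\dot\mu^\rho(b)^\top(\beta-\beta^*)+o_p(n^{-1/2}+\|\beta-\beta^*\|).\tag{A.6}$$

The derivative of $-\mu^1(Z,\cdot)$ at $\beta^*$ is
$$\Omega=-E\big[\Delta(Z-Z')^{\otimes2}\,\partial_tH\{\log X+(Z-Z')^\top\beta^*\mid Z'\}\big].$$
It is positive definite, because $-\partial_tH\ge f\{t-g(z)\}\bar G(t\mid z)$ is nonnegative and is positive for very negative $t$. Integrating (A.6) with exponent $1$ gives
$$n\{G_Q(\beta^*+n^{-1/2}\theta)-G_Q(\beta^*)\}=\tfrac12\theta^\top\Omega\theta-n^{1/2}\theta^\top(Q-P)\zeta_Z^1+o_p(1).$$
The same holds for the smoothed objective. To see this, average (A.6) over $\beta+n^{-1/2}V$, using $EV=0$ and the normal tails of $V$.

Minimizers of convex functions with such a quadratic expansion differ by $o_p(1)$ from the minimizer of the quadratic (Hjort & Pollard 1993). The estimator therefore equals $\beta^*+\Omega^{-1}(Q-P)\zeta^1_Z+o_p(n^{-1/2})$.

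Put $\xi_b=\zeta_b^\rho+\dot\mu^\rho(b)^\top\Omega^{-1}\zeta_Z^1$. Euler's identity gives $P\zeta_b^\rho=(1+\rho)\mu^\rho(b,\beta^*)$, so $P\xi_{\pi_z}=0$. Uniformly in $z$,
$$W_\rho(z)=n^{-1/2}\sum_i\xi_{\pi_z}(O_i)+o_p(1),\qquad \widehat W_\rho(z)=n^{-1/2}\sum_i(\phi_i-1)\xi_{\pi_z}(O_i)+o_p(1).$$
The class $\{\xi_{\pi_z}\}$ is Donsker. By the conditional multiplier central limit theorem (van der Vaart & Wellner 1996, Theorem 2.9.6), $\widehat W_\rho$ has, given the data and in probability, the same Gaussian limit as $W_\rho$.

It remains to check nondegeneracy. The $\pi_z$ span a space of dimension at least $p+2$ in $L^2(P)$. This space contains a nonconstant $b$ with $\dot\mu^\rho(b)=0$. For this $b$, we have $\xi_b=\zeta^\rho_b\to b(Z)-Eb(Z)$ as $e\to-\infty$ on $\Delta=1$. Arbitrarily early failures have positive probability given $Z$, so $\xi_b$ is not almost surely zero.

The supremum norm of a nondegenerate tight zero-mean Gaussian process has a continuous distribution function (Gaenssler et al. 2007). The p-value is therefore asymptotically uniform. ∎

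### A.3 Proof of Theorem 2

Put $h(z)=g(z)+z^\top\beta^*$, so that $h(Z)$ is nondegenerate. Let $y(t\mid z)=P\{e(\beta^*)\ge t\mid Z=z\}$ and $\bar y(t)=Ey(t\mid Z)$. Then
$$\mu^\rho(b,\beta^*)=E\Big[\{b(Z)-b(Z')\}\int w_{Z,Z'}(t)\,d\Lambda\{t-h(Z)\}\Big],$$
$$w_{z,z'}(t)=\bar y(t)^{\rho-1}y(t\mid z)y(t\mid z').$$
The expectation converges absolutely, so $b\mapsto\mu^\rho(b,\beta^*)$ is integration against a finite signed measure. We show that this measure is nonzero.

If $K<\infty$ and $\rho\ge\rho_K$, order the support points by the value of $h$. Lemma 2 applies with a sufficiently negative $t_0$.

In the remaining cases, symmetrization gives
$$-\mu^\rho(h,\beta^*)=E\Big[\{h(Z')-h(Z)\}^+\int w_{Z,Z'}\,dD_{Z,Z'}\Big],$$
where $D_{z,z'}(t)=\Lambda\{t-h(z)\}-\Lambda\{t-h(z')\}$. When $h(z)<h(z')$, this difference is nonnegative, and it is positive on a left half-line.

If $\rho=1$, then $w_{z,z'}$ is nonincreasing, and it is strictly decreasing on a left half-line. The inner integral is positive by (A.3).

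If $\Lambda$ is convex, then $D_{z,z'}$ is nondecreasing with $D_{z,z'}(-\infty)=0$. The measure $dD_{z,z'}$ charges every left half-line, and the inner integral is again positive. Thus $\mu^\rho(h,\beta^*)<0$ in both cases.

A nonzero signed measure is nonzero on some lower orthant. By Lemma 3,
$$n^{-1/2}\sup|W_\rho|\to\sup_z|\mu^\rho(\pi_z,\beta^*)|>0,\qquad n^{-1/2}\sup|\widehat W_\rho|\to0$$
in probability. This proves the first assertion.

If $g$ is additive, then $h=\sum_qh_q(z_q)$, and $\mu^\rho(h_q,\beta^*)\ne0$ for some $q$. The $q$th marginal of the signed measure is then nonzero, and the same argument applies. ∎

### A.4 Proof of Theorem 3

We must make the drift vanish while also solving the population Gehan equation. A finite set of vectors *positively spans* a space if its nonnegative combinations fill that space. This is equivalent to spanning the space linearly and having a linear dependence with all coefficients positive. The property is preserved by small perturbations within the space.

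**Step 1: cells.** If $K=\infty$, replace $K$ by a finite number, at least $p+2$, for which $\rho<\rho_K$ still holds. Choose $\gamma$ so that $z^\top\gamma$ separates $K$ support points. Cutting this index into intervals gives cells $A_1,\dots,A_K$ with probabilities $w_j>0$ and means $z_j=E(Z\mid Z\in A_j)$.

Since $K\ge p+2$, there is $\nu\ne0$ with $\sum\nu_j=0$ and $\sum\nu_jz_j=0$. Relabel the cells so that $\nu$ is nonincreasing. The partial sums $\sigma_k=\nu_1+\dots+\nu_k$, $k<K$, are then positive, and
$$\sum_k\sigma_k(z_k-z_{k+1})=0.$$
Hence the vectors $z_k-z_{k+1}$ positively span their linear span $\mathcal V$. Let $\mathcal H=\{v\in\mathbb R^K:\sum v_j=0\}$, and write $\mathbf Zv=\sum v_jz_j$. The map $\mathbf Z$ sends $\mathcal H$ into $\mathcal V$.

We take $g(z)=j-z^\top\beta^*$ on $A_j$, with $\beta^*$ chosen in Step 3. This function is not affine. Otherwise $j$ would be an affine function of $z_j$, contradicting $\sum_jj\nu_j=-\sum_k\sigma_k<0$.

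**Step 2: blocks.** A *block* is a triple $(k,y,y')$ with $1\le k<K$ and $y\ge y'>0$ coordinatewise. For $\varrho\in\{\rho,1\}$, its value is
$$v^\varrho=\sum_{j\le k}L_\varrho(y)\mathbf u_j+\sum_{j>k}L_\varrho(y')\mathbf u_j=q_k^\varrho(y')-q_k^\varrho(y)\in\mathcal H.$$
Multiplying $y$ and $y'$ by $\lambda>0$ multiplies the value by $\lambda^{1+\varrho}$. We choose two families of blocks.

For the first family, take $(k,y,y/2)$ for each $k<K$, with $y$ close to $\mathbf u_k+\mathbf u_{k+1}$. Then $\mathbf Zv^1$ is close to $\frac34(z_k-z_{k+1})$, so these vectors positively span $\mathcal V$.

For the second, note that the convex cone generated by all values $v^\rho$ is the whole of $\mathcal H$. Otherwise some nonzero $c\in\mathcal H$ would satisfy $c^\top v^\rho\le0$ for all blocks. Every $c^\top q_k^\rho$ would then be nondecreasing, contrary to Lemma 1. Choose finitely many blocks whose values $v^\rho$ positively span $\mathcal H$.

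Rescale the blocks within each family so that they are nested, meaning that each $y'$ dominates the next $y$. Then multiply the entire second family by a small $\lambda$. Up to a positive factor, its pairs $(v^\rho,\mathbf Zv^1)$ become $(v^\rho,\lambda^{1-\rho}\mathbf Zv^1)$. These tend to $(v^\rho,0)$, because $\rho<1$. The limiting pairs, together with those of the first family, positively span $\mathcal H\times\mathcal V$.

For small $\lambda$ we therefore obtain blocks $(k_l,y_l,y_l')$, $l=1,\dots,J$, with
$$y_1\ge y_1'\ge y_2\ge\dots\ge y_J'>0,$$
such that the linear map
$$Bx=\sum_lx_l(v_l^\rho,\mathbf Zv_l^1)$$
is onto $\mathcal H\times\mathcal V$. Moreover, $Bx^0=0$ for some $x^0\in(0,\infty)^J$.

**Step 3: censoring.** Put $a=(J+1)K$ and $\tau=a+K+1$. Choose a smooth, coordinatewise nonincreasing function $r:\mathbb R\to(0,\infty)^K$, constant on $(-\infty,0]$ and on $[\tau,\infty)$, such that
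$$r(t)=\begin{cases}y_l,&j\le k_l,\\ y_l',&j>k_l,\end{cases}\qquad\text{whenever }|t-lK-j|\le\tfrac14,\quad 1\le l\le J,\ 1\le j\le K.$$
The nesting makes this possible.

The law of $\log C+Z^\top\beta^*$ will depend on $Z$ only through its cell. Write
$$R_j(t)=P(Z\in A_j,\ \log C+Z^\top\beta^*\ge t).$$
We require $R_j$ to be smooth and constant near $-\infty$, to vanish beyond some $\tau_1>\tau$, and to satisfy $R=\kappa r$ on $[0,\tau]$ for some $\kappa>0$.

For the first assertion of the theorem, take $\beta^*=0$ and $\kappa$ small. Extend $\kappa r_j$ from $[0,\tau]$ to a smooth function that decreases from $w_j$ to zero over a bounded interval.

For the second assertion, the cells are the support points. Choose $\beta^*$ so that the numbers $\theta_j=-z_j^\top\beta^*$ are more than $\tau$ apart. Define the common censoring survival function
$$\bar G(t)=\prod_jr_j(t-\theta_j)/r_j(0)\qquad\text{for }t\le\max_j\theta_j+\tau,$$
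and let it then decrease smoothly to zero over a bounded interval. For $t\in[0,\tau]$ we have $\bar G(t+\theta_j)=d_jr_j(t)$ with constants $d_j>0$. Take $w_j=\kappa/d_j$, with $\kappa$ chosen to make these sum to one. Since $\tau>K$, the value $g(z_j)=\theta_j+j$ is strictly increasing in the index $\theta_j$.

**Step 4: the error.** Let $f_0$ be the density of the negative of a log-normal variable. Let $\varphi$ be a smooth density supported in $[-\frac14,\frac14]$. Put $s=\eta/2$ and $f_\delta(t)=(1-s)\delta^2f_0\{\delta^2(t-a)\}$. For small $\delta>0$ and positive $x$ near $x^0$, define
$$f(t)=f_\delta(t)+\delta\sum_lx_l\varphi(t-lK)+(s-\delta|x|)f_0(\tau_1-t).$$
This is a smooth density, and C2 and C3 hold. The last component is always censored, so observed failures have $e(\beta^*)\le\tau-1$. Also $S\ge s/2$ on $(-\infty,\tau]$. Thus C4 holds.

On any fixed bounded subset of $(-\infty,\tau]$ we have $S=s+O(\delta)$. Since $\log C$ is bounded below, $P(\Delta=0)<\eta$ for small $\delta$.

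Put $y_j(t)=R_j(t)S(t-j)$ and $\chi_j(y)=|y|^\varrho(\mathbf u_j-y/|y|)$. The vector (A.4) for the cells is
$$m^\varrho=\sum_j\int_{-\infty}^{\tau}\chi_j\{y(t)\}R_j(t)f(t-j)\,dt.$$
On this range, $|y(t)|$ and $S(t)|R(t)|$ are bounded away from zero, uniformly in $\delta$ and $x$. So $\chi_j$ is Lipschitz at all arguments that occur.

To bound the contribution of $f_\delta$, note that $\sum_j\chi_j\{S(t)R(t)\}R_j(t)=0$. That contribution is therefore at most a constant times
$$\sum_j\Big\{\int|f_\delta(t-j)-f_\delta(t)|\,dt+\|f_\delta\|_\infty\int|S(t-j)-S(t)|\,dt\Big\}=O(\delta^2).$$

On the support of $\varphi(t-lK-j)$, we have $R(t)=\kappa r(lK+j)$ and $y(t)=\kappa s\,r(lK+j)+O(\delta)$. Summing over $j$ produces the value of the $l$th block. Hence, uniformly for $x$ near $x^0$,
$$m^\varrho=\delta\,\kappa^{1+\varrho}s^\varrho\sum_lx_lv_l^\varrho+O(\delta^2),\qquad\varrho\in\{\rho,1\}.\tag{A.7}$$

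**Step 5: exact cancellation.** The map
$$\Theta_\delta(x)=\delta^{-1}\Big(\frac{m^\rho}{\kappa^{1+\rho}s^\rho},\ \frac{\mathbf Zm^1}{\kappa^2s}\Big)$$
is continuous and takes values in $\mathcal H\times\mathcal V$. By (A.7), it equals $Bx+O(\delta)$.

Let $B^+$ be a linear right inverse of $B$. Fix a closed ball about zero in $\mathcal H\times\mathcal V$, small enough that $x^0+B^+\omega$ stays positive and near $x^0$ on it. The continuous map
$$\omega\mapsto\omega-\Theta_\delta(x^0+B^+\omega)$$
is uniformly $O(\delta)$, so it sends the ball into itself for small $\delta$. Fix such a $\delta$. Brouwer's theorem gives a positive $x$ with $m^\rho=0$ and $\mathbf Zm^1=0$.

The conditional law of $(e(\beta^*),\Delta)$ depends on $Z$ only through its cell. Therefore
$$\mu^\varrho(b,\beta^*)=\sum_jE\{b(Z)\mid Z\in A_j\}\,m_j^\varrho .$$
It follows that $\mu^1(Z,\beta^*)=\mathbf Zm^1=0$, so the vector chosen in Step 3 is indeed the limit of the estimator. It also follows that $\mu^\rho(\pi_z,\beta^*)=0$ for every $z$. Theorem 1 completes the proof. ∎

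### A.5 Proof of Corollary 1

Part (i) follows from Lemma 2 and the first claim of Lemma 3. In part (ii), necessarily $K\ge3$. Apply the construction of Section A.4 to the group label, with $p=1$ and $\beta^*=0$. It gives distinct shifts with $m^\rho=0$. Expansion (A.6) at $\beta=0$ and the central limit theorem give the result. ∎
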